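# Minimum Equivalent DNF Is Σ₂ᵖ-Hard to Approximate within m^{1−ε}: Complexity and ILP Procedures for Pattern Equivalence Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Logical Analysis of Data a classifier is a set of patterns over {0,1,-}, that is, a formula in disjunctive normal form (DNF). We ask how far a given set of m patterns can be shortened, without changing the strings it covers, by a procedure that solves integer linear programs (ILP) at no cost. We prove that, for every fixed ε > 0, it is Σ₂ᵖ-hard to distinguish sets that can be replaced by m^ε patterns from sets that are already minimum. This gives the optimal inapproximability exponent for the minimum equivalent DNF problem, both for terms and for literals. Unless the polynomial hierarchy collapses, no polynomial-time ILP procedure can guarantee to save even one pattern on inputs for which m^ε patterns suffice. We also describe a randomized ILP procedure that finds 2^{O(√(k log k))} patterns whenever k suffice. It yields approximation ratio O(m log log m / log² m) in polynomial time. If Σ₂ᵖ has no randomized subexponential-time algorithms with an NP oracle, the best ratio of polynomial-time ILP procedures is therefore m/(log m)^{Θ(1)}.

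## 1. Introduction

Classifiers made of explicit rules are attractive in data mining because a person can read them. This advantage is lost when the rules are too many, so it is natural to look for a shorter list with the same meaning.

In the Logical Analysis of Data (LAD) [1] the samples are binary vectors and a rule prescribes the values of some features. For instance, with five features, the rule

$$(b_1=0)\wedge(b_4=1)$$

is written as the pattern `0--1-`. Two sets of patterns are equivalent if they cover the same vectors. A set of patterns is just a DNF formula, with one term for each pattern.

Lancia and Serafini [2] study two minimization problems. In Pattern Cover Minimality the vectors to be covered are listed explicitly, and they obtain a set covering model of polynomial size. In Pattern Equivalence Minimality the input is itself a set of m patterns of length n. They give ILP models that test equivalence, conjecture that the minimization problem has no effective ILP model, and ask for procedures to solve it.

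For exact solutions, strong support for their conjecture comes from Umans' theorem that the minimum equivalent DNF problem is Σ₂ᵖ-complete [3,4] (see [5,6] for general formulas). Umans also proved Σ₂ᵖ-hardness of approximation within a fixed power of the input size [7]. To our knowledge, the exponents obtained in this line of work do not exceed 1/3 (see [8] and the compendium [9]).

A gap of this kind leaves room for very useful procedures. One could hope to call an ILP solver repeatedly and obtain a set whose size is polynomial in n and in the optimum, however large m is. Indeed, a randomized algorithm of Bshouty et al. [10] does this if the output may be a formula of depth three.

We show that nothing of the kind is possible when the output must be a set of patterns, unless the polynomial hierarchy collapses. Our results are the following.

- For every fixed ε > 0, it is Σ₂ᵖ-hard to distinguish inputs with optimum at most m^ε from inputs with optimum exactly m, even when n ≤ m^ε (Corollary 1). Since returning the input achieves ratio m, the resulting exponent 1 − ε is optimal.
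- Under a subexponential hardness assumption, stated as (H) in Section 2, there is a constant C such that polynomial-time ILP procedures cannot guarantee to save one pattern even when the optimum is at most (log m)^C (Theorem 2).
- If the optimum is at most k, a randomized ILP procedure finds an equivalent set of 2^{O(√(k log k))} patterns, in time polynomial in this bound and in the input size (Theorem 3). Hence the polylogarithmic threshold above has the right form.

The last bound should be compared with the bound 2^k − 1 obtained by making every input pattern maximal [11]. Alman et al. [12] learn k-term DNFs from queries in time 2^{Õ(√k)} poly(n), but their hypotheses are not DNFs.

Several ingredients come from earlier work. The use of dispersers to create gaps for Σ₂ᵖ problems is due to Umans [7], and our decoding of one prefix at a time follows Goldreich and Levin [13]. Encoding a coloring by unit vectors and taking products comes from the NP-hardness proofs for proper learning [14,15,16]. In those proofs the constraints are listed explicitly. Here they are exponentially many, and one small set of patterns has to describe them all. Our procedure combines the counting argument behind Occam's razor [17] with oracle sampling as in [10] and with reweighting and ε-nets as in [18].

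Section 2 fixes the notation. Section 3 contains the reduction. In Section 4 we prove two properties of maximal patterns. In Section 5 we derive the lower and upper bounds for ILP procedures, and Section 6 concludes.

## 2. Basic Definitions

We follow the terminology of [2]. A *pattern* is a word p of length n over {0,1,-}. A position holding - is a *gap*, and the other positions are *fixed*. The pattern *covers* the binary strings that agree with it in all fixed positions. These strings form its *span* S(p). For a set P of patterns, S(P) is the union of their spans. The intersection of the spans of two patterns is either empty or the span of a pattern.

Sets P and Q are *equivalent* if S(P) = S(Q). We write m = |P|, and opt(P) for the least size of a set equivalent to P. The set P is *minimum* if opt(P) = m.

A pattern p is *compatible* with P if S(p) ⊆ S(P). It is *maximal* if, in addition, no compatible pattern has a span that strictly contains S(p).

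The *hull* of a nonempty set of strings is the pattern that has their common symbol where they all agree, and a gap elsewhere. A pattern that covers the strings covers the whole span of their hull.

An *ILP procedure* is an algorithm, possibly randomized, that may write down 0–1 linear programs and have each solved in one step. Up to polynomial factors this is the same as having an NP oracle. Such a procedure can test compatibility and equivalence by the models of [2, Section 5.2]. It can also extend a compatible pattern to a maximal one, by trying to turn each fixed position into a gap in turn.

We reduce from the following Σ₂ᵖ-complete problem [19].

**QSAT₂:** given a Boolean formula φ(x,y), with x ∈ {0,1}^s, is there an x such that φ(x,y) = 1 for all y?

We call such an x a *solution*. The length of φ is denoted by |φ|, and 1 ≤ s ≤ |φ|. Logarithms are in base 2.

The following assumption is a subexponential form of the belief that the polynomial hierarchy does not collapse. We use it only where it is explicitly mentioned.

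**(H)** There is δ > 0 such that no randomized ILP procedure decides QSAT₂ with error probability at most 1/3 in time $2^{O(|\varphi|^\delta)}$.

## 3. Computational Complexity Results

This section is devoted to the following theorem.

**Theorem 1.** *There are a constant c and a deterministic algorithm with the following property. Given an instance φ of QSAT₂ and an integer R ≥ 2, the algorithm builds, in time $2^R(R|\varphi|)^{O(1)}$, a set P of m ≥ 2^R patterns of length n ≤ (R|φ|)^c such that:*

*(i) if φ has a solution, then opt(P) ≤ (R|φ|)^c;*

*(ii) if φ has no solution, then P is minimum.*

Until the end of the proof, "polynomial" means polynomial in R and |φ|.

We first build a set A of polynomial size in which some subsets are forbidden. If φ has no solution, all subsets with more than half of the elements are forbidden. If φ has a solution, there are a few allowed subsets such that any R elements lie together in one of them. We then represent allowed subsets by compatible patterns. Covering all R-tuples of elements will require 2^R patterns in the first case and only a few in the second.

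### 3.1. Forbidden Sets

Let q be the least power of 2 with q ≥ 4Rs, and let 𝔽 be the field with q² elements. Fix a map π: 𝔽 → {1,…,q} that takes each value q times. We call its values *colors*. Let A = 𝔽³ and M = |A| = q⁶.

To a binary string u = u₁…u_i, with 1 ≤ i ≤ s, we associate the polynomial

$$f_u(X)=X^i+u_iX^{i-1}+\dots+u_2X+u_1 .$$

Different strings give different polynomials. An element a = (α,β,γ) of A assigns to u the color

$$h_a(u)=\pi\big(\beta f_u(\alpha)+\gamma\big).$$

For x ∈ {0,1}^s, a color j and a set I ⊆ A, define

$$I(x,j)=\{a\in A:\ h_a(u)\ne j\text{ for every nonempty prefix }u\text{ of }x\},$$

$$\Lambda(I)=\{x\in\{0,1\}^s:\ I\subseteq I(x,j)\text{ for some color }j\}.$$

**Proposition 1.**

*(a) For every x and all a₁,…,a_R ∈ A, there is a color j with a₁,…,a_R ∈ I(x,j).*

*(b) If |I| > M/2, then Λ(I) has at most 4q² elements and can be listed in polynomial time.*

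**Proof.** (a) The R elements assign at most Rs < q colors to the nonempty prefixes of x. Let j be any other color.

(b) Fix j. Say that a string u *survives* if h_a(u) ≠ j for all a ∈ I. We show that fewer than 4q strings survive.

Choose a ∈ A uniformly at random. For every u we have Pr[h_a(u) = j] = 1/q. For u ≠ u′, the equality f_u(α) = f_{u′}(α) has probability at most s/q². For every α at which it fails, the two values βf_u(α)+γ and βf_{u′}(α)+γ are independent and uniform. For the remaining α they are equal and uniform. Hence

$$\Pr[h_a(u)=h_a(u')=j]\le \frac1{q^2}+\frac{s}{q^3}.$$

Suppose that 4q strings survive, and let Y count how many of these receive color j from a. Then E[Y] = 4 and

$$\operatorname{Var}Y\le 4+(4q)^2\frac{s}{q^3}\le 4+\frac4R\le 6 .$$

By Chebyshev's inequality, Pr[Y = 0] ≤ 6/16. However, Y = 0 for all a ∈ I, and |I| > M/2. This is a contradiction.

Now I ⊆ I(x,j) holds exactly when all nonempty prefixes of x survive. We list these x by starting from the empty string, repeatedly appending 0 and 1, and discarding the strings that do not survive. Fewer than 4q strings are kept at each length. Doing this for all q colors lists Λ(I). □

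Call a set I ⊆ A *forbidden* if |I| > M/2 and Λ(I) contains no solution of φ. Otherwise call it *allowed*.

**Proposition 2.**

*(a) Every superset of a forbidden set is forbidden.*

*(b) If φ has no solution, then I is forbidden if and only if |I| > M/2.*

*(c) If x is a solution, then I(x,j) is allowed for every j.*

*(d) One can build in polynomial time a CNF formula ψ(v,w), with at most three literals per clause and with variables v = (v_a)_{a∈A} and w = (w₁,…,w_J), such that {a : v_a = 1} is forbidden if and only if ψ(v,w) = 1 for some w.*

**Proof.** Part (a) holds because I ⊆ I′ implies Λ(I′) ⊆ Λ(I). Part (b) is immediate, and (c) follows from x ∈ Λ(I(x,j)).

For (d), a certificate that I is forbidden consists of one string y_x for each x ∈ Λ(I). The verifier checks that |I| > M/2, computes Λ(I), and checks that φ(x,y_x) = 0 for every x in this list. By Proposition 1(b), the certificate has polynomial length and the verification takes polynomial time. The Cook–Levin construction, applied to this verifier with v as its input, gives ψ. □

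### 3.2. From Sets to Patterns

A *block* is a binary matrix ξ with rows indexed by A and columns indexed by 0,1,…,J. We regard it as a string of length n₀ = M(J+1). Let v(ξ) be its column 0. For 1 ≤ t ≤ J, let w_t(ξ) be the OR of the entries of column t. Define

$$Z=\{\xi:\ \psi(v(\xi),w(\xi))=1\}.$$

For a ∈ A, the *marker* e_a is the block with ones in row a and zeros elsewhere. Let E be the set of the M markers.

For I ⊆ A, let [I] be the pattern with gaps in the rows of I and zeros in all other rows. It covers e_a if and only if a ∈ I.

**Proposition 3.**

*(a) The span of [I] meets Z if and only if I is forbidden.*

*(b) No marker belongs to Z. If |I| ≥ 2, the hull of {e_a : a ∈ I} is [I].*

*(c) One can build in polynomial time a nonempty set G of patterns such that S(G) is the complement of Z ∪ E.*

**Proof.** (a) If [I] covers ξ ∈ Z, then the support of v(ξ) is a forbidden subset of I. Hence I is forbidden.

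Conversely, let I be forbidden and let v be its incidence vector. Choose w with ψ(v,w) = 1. Write v in column 0, write w in the remaining entries of one row of I, and put zeros elsewhere. This block lies in Z and is covered by [I].

(b) The set {a} is allowed and [{a}] covers e_a, so e_a ∉ Z by (a). If |I| ≥ 2, each entry in a row of I takes both values among the markers of I. Every other entry is always zero.

(c) A block lies outside Z if and only if it falsifies a clause of ψ. Falsifying a given clause is a conjunction of at most three conditions. Each condition v_a = 0, v_a = 1 or w_t = 0 is described by one pattern, and each condition w_t = 1 by M patterns. So the complement of Z is spanned by at most M³ patterns per clause.

A block outside E has a shortest prefix that is not a prefix of any marker. This prefix is obtained from a prefix of a marker by changing its last symbol, so there are at most Mn₀ such prefixes. Padded with gaps, they span the complement of E.

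Let G consist of the nonempty intersections of a pattern from the first family with a pattern from the second. The zero block is not a marker, and it is not in Z by (a) applied to I = ∅. Hence G is nonempty. □

### 3.3. The Reduction

Let D = {1,…,R} × G, so that |D| ≥ 2. Our strings have the form (ξ₁,…,ξ_R,z), where each ξ_i is a block and z ∈ {0,1}^D. Write **1** for the all-ones value of z. For sets I₁,…,I_R ⊆ A, let

$$\langle I_1,\dots,I_R\rangle=([I_1],\dots,[I_R],\mathbf 1).$$

Split A into two halves A₀ and A₁. Both are allowed, since they have M/2 elements. We let P = P₀ ∪ P₁, where:

- P₀ has one pattern for each d = (i,g) ∈ D. This pattern equals g on block i, has z_d = 1, and has gaps everywhere else.
- P₁ consists of the 2^R patterns $\langle A_{\sigma_1},\dots,A_{\sigma_R}\rangle$, for σ ∈ {0,1}^R.

Thus

$$m=2^R+|D|,\qquad n=Rn_0+|D|,$$

and P can be built within the stated time. Let U = E^R × {**1**}.

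**Claim 1.** *If I₁,…,I_R are allowed, then the span of ⟨I₁,…,I_R⟩ is contained in S(P₀) ∪ U. Moreover,*

$$S(P)=S(P_0)\cup U. \tag{1}$$

**Proof.** Take a string covered by ⟨I₁,…,I_R⟩. By Proposition 3(a), none of its blocks lies in Z. If all its blocks are markers, the string lies in U. Otherwise some block ξ_i is covered by a pattern g ∈ G. Since z = **1**, the pattern of P₀ indexed by (i,g) covers the string.

In particular S(P₁) ⊆ S(P₀) ∪ U. Since P₁ covers U, equation (1) follows. □

The patterns of G cover no block of Z ∪ E. So (1) has the following consequence:

$$\text{a string with all blocks in }Z\cup E\text{ belongs to }S(P)\text{ only if it belongs to }U. \tag{2}$$

**Proof of Theorem 1.** (i) Let x be a solution. Let Q consist of P₀ and the q patterns

$$\langle I(x,j),\dots,I(x,j)\rangle,\qquad j=1,\dots,q.$$

These patterns are compatible with P by Proposition 2(c) and Claim 1. They cover U by Proposition 1(a). By (1), Q is equivalent to P. Both |Q| ≤ |D| + q and n are polynomial, so they are at most (R|φ|)^c for a suitable constant c.

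(ii) Suppose that φ has no solution. For each d ∈ D, choose a string t_d covered by the d-th pattern of P₀ whose z-part is the d-th unit vector. We make three observations about a pattern p compatible with P.

First, p covers at most one of the strings t_d. Otherwise it would cover a string with z = 0, and S(P) contains no such string.

Second, if p covers some t_d, then it covers no string of U. Otherwise it would also cover the string formed by the blocks of that element of U and the z-part of t_d. Since |D| ≥ 2, this string is not in U, which contradicts (2).

Third, p covers at most (M/2)^R strings of U. We may assume that p covers some b ∈ U. Let I_i be the set of those a for which the i-th block of p covers e_a. Then p covers exactly |I₁|⋯|I_R| strings of U.

Suppose that |I_i| > M/2 for some i. Then I_i is forbidden by Proposition 2(b). By Proposition 3(b), the i-th block of p covers the span of [I_i]. By Proposition 3(a), it therefore covers some ξ ∈ Z. Replace the i-th block of b by ξ. The resulting string is covered by p, has all blocks in Z ∪ E, and is not in U. This contradicts (2), and proves the third observation.

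Now let Q be any set equivalent to P. By the first two observations, Q contains |D| patterns that cover no string of U. By the third, at least M^R/(M/2)^R = 2^R further patterns are needed to cover U. Hence |Q| ≥ |D| + 2^R = m. □

### 3.4. Inapproximability

**Corollary 1.** *Fix 0 < ε < 1. For sets P of m patterns of length n ≤ m^ε, it is Σ₂ᵖ-hard, under polynomial-time many-one reductions, to distinguish between*

$$n\cdot\operatorname{opt}(P)\le m^{\varepsilon}\qquad\text{and}\qquad \operatorname{opt}(P)=m.$$

*Consequently, for every fixed ε > 0, it is Σ₂ᵖ-hard to approximate the least number of terms of an equivalent DNF within m^{1−ε}. It is also Σ₂ᵖ-hard to approximate the least number of literals within N^{1−ε}, where N is the number of literals of the input.*

**Proof.** Apply Theorem 1 with R = ⌈(4c/ε) log |φ|⌉. By padding φ we may assume 2 ≤ R ≤ |φ|. The reduction takes polynomial time, and

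$$(R|\varphi|)^{2c}\le|\varphi|^{4c}\le 2^{\varepsilon R}\le m^\varepsilon .$$

This proves the first statement and gives a gap of at least m^{1−ε} for terms.

Literals correspond to fixed positions, so N ≤ mn ≤ m^{1+ε}. In the first case m^ε literals suffice. In the second case at least m are needed, because S(P) is not the whole cube and so every compatible pattern has a fixed position. The gap is at least m^{1−ε} ≥ N^{1−2ε}. Since ε is arbitrary, both approximation statements follow. □

The proof of Theorem 1 also applies to the linear relaxation of the set covering model of [2], written for the strings of S(P). In case (ii), give weight 1 to each t_d and weight (2/M)^R to each string of U. The three observations say that this is a feasible dual solution of value m. So the value of the relaxation is equally hard to approximate.

## 4. Maximal Patterns

We now turn to the positive side. In this section P is a nonempty set of patterns with opt(P) ≤ k, where k ≥ 2. We use two known facts.

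- **(F1)** P has at most 2^k − 1 maximal patterns (Chandra and Markowsky [11]).
- **(F2)** Suppose that j patterns cover all binary strings of a given length and no proper subfamily does. Then at most j − 1 positions are fixed in one or more of them. This is Tarsi's lemma on minimally unsatisfiable formulas [20].

Let

$$r=\Big\lceil\sqrt{k/\log k}\,\Big\rceil,\qquad K=4k^{r+1}2^{\lceil k/r\rceil}=2^{O(\sqrt{k\log k})}.$$

Let μ be a probability distribution on S(P). A *trial* for μ draws r independent strings from μ. If their hull is compatible with P, the trial extends it to a maximal pattern. Otherwise it extends the first string to a maximal pattern. The extension may be chosen in any way.

**Proposition 4.** *The pattern p returned by a trial satisfies E[μ(S(p))] ≥ 1/K.*

**Proof.** Some pattern in a minimum equivalent set has a span of measure at least 1/k. With probability at least k^{−r}, all the strings fall in this span, and then their hull is compatible.

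Let θ = 2^{−k/r}/(2k). By (F1), the probability that some maximal pattern of measure less than θ covers all r strings is at most

$$2^k\theta^r=(2k)^{-r}\le k^{-r}/2 .$$

Hence, with probability at least k^{−r}/2, the hull is compatible and all its maximal extensions have measure at least θ. The expectation is therefore at least θk^{−r}/2 ≥ 1/K. □

Repeated trials would give a cover whose size depends on n. The next proposition removes this dependence. Say that patterns p₁,…,p_d are *shattered* if, for every subset of {1,…,d}, some string is covered by exactly the patterns with indices in that subset.

**Proposition 5.** *If d maximal patterns are shattered, then d ≤ k².*

**Proof.** Some string is covered by all of p₁,…,p_d. By exchanging 0 and 1 in suitable positions, we may assume that this is the zero string. Then the patterns contain only zeros and gaps.

For each a, some string is covered by all of these patterns except p_a. Hence there is a position i_a that is fixed in p_a and is a gap in all the others. The positions i₁,…,i_d are distinct.

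Let Q be equivalent to P with |Q| ≤ k. Let Q_a ⊆ Q be an inclusion-minimal subfamily covering S(p_a). Its restriction to the gaps of p_a satisfies the hypothesis of (F2). So the patterns of Q_a fix at most k − 1 of the gaps of p_a.

Some pattern g_a ∈ Q_a fixes position i_a. Otherwise Q_a would also cover the span obtained by turning position i_a of p_a into a gap, contrary to maximality.

If g_{a′} = g_a for some a′ ≠ a, then g_a fixes i_{a′}, which is a gap of p_a. There are at most k − 1 such indices a′. Thus each pattern of Q occurs at most k times among g₁,…,g_d, and d ≤ k². □

## 5. ILP Procedures

### 5.1. Lower Bounds for Pattern Equivalence Minimality

We say that a procedure *shortens* P if, with probability at least 1/2, it returns an equivalent set with fewer than m patterns.

**Theorem 2.**

*(a) Unless the polynomial hierarchy collapses, for no fixed ε > 0 is there a polynomial-time ILP procedure that shortens every P with n·opt(P) ≤ m^ε.*

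*(b) Assume (H). There is a constant C such that no polynomial-time ILP procedure shortens every P with opt(P) ≤ (log m)^C and m sufficiently large.*

**Proof.** Given φ, build P by Theorem 1 and run the procedure twice. Accept if one of the outputs has fewer than m patterns and passes the equivalence test. If φ has no solution, then P is minimum and we never accept. If φ has a solution and the procedure shortens P, we accept with probability at least 3/4.

For (a), choose R as in Corollary 1. We obtain Σ₂ᵖ ⊆ BPP^NP. This collapses the hierarchy, by the relativized form of the theorem that NP ⊆ BPP implies PH = BPP [21].

For (b), choose R = ⌈|φ|^δ⌉ + 1 and C = c(1 + 1/δ). If φ has a solution, then

$$\operatorname{opt}(P)\le(R|\varphi|)^c\le R^{C}\le(\log m)^C .$$

Also m ≥ 2^R grows with |φ|. The whole computation takes time $2^{O(|\varphi|^\delta)}$, contrary to (H). □

The theorem covers compact ILP models. It also covers schemes that generate rows or columns for polynomially many rounds, even if the separation and pricing problems are themselves solved as integer programs. In particular, unless the hierarchy collapses, no polynomial-time scheme of this kind always returns a number of patterns polynomial in n and opt(P).

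### 5.2. A Procedure for Pattern Equivalence Minimality

We need two more published results.

- **(F3)** Given a satisfiable Boolean circuit, a randomized polynomial-time algorithm with an NP oracle either reports failure, with probability at most 1/2, or returns a uniformly distributed satisfying input [22].
- **(F4)** There is an absolute constant c₁ with the following property. Let a family of subsets of a finite set have VC-dimension at most d, where d ≥ 1, and let 0 < η ≤ 1/2. With probability at least 7/8, a sample of ⌈c₁(d/η) log(1/η)⌉ independent uniform elements meets every member of the family that contains at least an η fraction of the set [17,23].

The procedure receives P and an integer k ≥ 2. We define K as in Section 4.

**Procedure 1.**

1. Set T = 4(n+1)K.
2. For t = 0,…,T−1 do the following. Let ν_t(b) be the number of patterns among p₁,…,p_t that cover the string b. Let μ_t be the distribution on S(P) proportional to $2^{-\nu_t(b)}$. Let p_{t+1} be the result of a trial for μ_t.
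3. Draw ⌈8c₁k²K log(8K)⌉ independent uniform indices from {1,…,T}. Let Q be the set of the corresponding patterns.
4. If Q is equivalent to P and |Q| < m, return Q. Otherwise return P.

**Theorem 3.** *Procedure 1 can be implemented as a randomized ILP procedure running in time $2^{O(\sqrt{k\log k})}(nm)^{O(1)}$. It always returns a set equivalent to P. If opt(P) ≤ k, then with probability at least 1/2 this set has at most $2^{O(\sqrt{k\log k})}$ patterns.*

**Proof.** To sample from μ_t, choose uniformly a pair (b,i) with b ∈ S(P) and $1\le i\le 2^{T-\nu_t(b)}$, and keep b. These pairs are recognized by a circuit of size polynomial in n, m and T, so (F3) applies.

We need rT samples. Allowing O(log(rT)) attempts for each makes the probability of any failure at most 1/8. If a failure occurs, we return P. The time bound follows, and Step 4 guarantees equivalence.

Assume now that opt(P) ≤ k. We analyze the process with exact samples and add the failure probability at the end. Let

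$$W_t=\sum_{b\in S(P)}2^{-\nu_t(b)}.$$

Then W₀ ≤ 2^n and

$$W_{t+1}=W_t\Big(1-\tfrac12\,\mu_t(S(p_{t+1}))\Big).$$

Applying Proposition 4 conditionally at each step gives

$$\mathbb E[W_T]\le 2^n\Big(1-\frac1{2K}\Big)^T\le 2^ne^{-2(n+1)}\le \frac{2^{-n}}8 .$$

By Markov's inequality, W_T ≤ 2^{−n} with probability at least 7/8. In that case every b ∈ S(P) satisfies

$$\nu_T(b)\ge n\ge \frac{T}{8K}.$$

Consider the sets {t : p_t covers b}, for b ∈ S(P). Each contains at least a 1/(8K) fraction of {1,…,T}. By Proposition 5, their family has VC-dimension at most k². By (F4), the indices drawn in Step 3 meet all these sets with probability at least 7/8. Then Q covers S(P). Since its patterns are compatible with P, it is equivalent to P.

The total failure probability is at most 3/8, and |Q| = O(k²K log K) = 2^{O(√(k log k))}. □

We say that a procedure has *ratio* ρ if, with probability at least 1/2, it returns an equivalent set of at most ρ·opt(P) patterns.

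**Corollary 2.** *There is a randomized polynomial-time ILP procedure with ratio*

$$O\!\left(\frac{m\log\log m}{\log^2 m}\right).$$

*Under (H), there is a constant C′ such that no polynomial-time ILP procedure has ratio m/(log m)^{C′} for all sufficiently large m.*

**Proof.** For bounded m, return P. Otherwise run Procedure 1 with

$$k=\left\lfloor \frac{c_0\log^2 m}{\log\log m}\right\rfloor,$$

where the constant c₀ > 0 is small enough that the size bound of Theorem 3 is at most √m. The running time is polynomial. If opt(P) ≤ k, the ratio is at most √m. If opt(P) > k, the output has at most m patterns and the ratio is at most m/k.

For the second statement, take C′ = C + 1, with C as in Theorem 2(b). For large m, a procedure with ratio m/(log m)^{C′} would shorten every P with opt(P) ≤ (log m)^C. □

## 6. Conclusions

The two minimization problems of [2] lie at opposite ends of the scale of approximability. When the strings are listed, the greedy algorithm applied to the polynomial set covering model has a logarithmic ratio. When they are given by patterns, ratio m^{1−ε} is out of reach in polynomial time even with a free ILP solver, unless the polynomial hierarchy collapses. Under (H), the best ratio of such procedures is m/(log m)^{Θ(1)}.

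These are worst-case results, and we have not tested Procedure 1 on data. We have also not determined the exponent of the logarithm. Corollary 2 places it between 2 and a constant that depends on the assumption. It remains open whether a polynomial-time ILP procedure can shorten every sufficiently large set whose optimum is at most (log m)^{2+ε}, for some ε > 0.
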